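\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,linktocpage=true,citecolor=blue}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathbb{B}}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
(Non-)Vanishing Gaps of Universal Priors
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solomonoff's prior $M$ loses probability at every string: the gap
$M(x)-M(x0)-M(x1)$ is never zero. Wood, Sunehag and Hutter
separated Solomonoff priors from universally dominant semimeasures
by closing the gap at the empty string. We ask whether it can be
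closed at all but finitely many prefixes of the observed data. The
answer depends on rare events. We construct a single universally
dominant enumerable semimeasure whose gap is almost surely
eventually zero in every computable environment in which the
conditional probabilities of the observed bits almost surely stay
bounded away from zero. If instead these probabilities almost
surely have infimum zero, no universally dominant enumerable
semimeasure has this property. This gives an exact criterion for
computable environments that have independent bits or are
stationary and ergodic. We also show that dominance alone
determines the total gap beyond each length up to a constant
factor, and makes the mass left on infinite sequences a 2-random
real.
\def\contentsname{\centering\normalsize Contents}
\tableofcontents
\end{abstract}

\newpage
\section{Introduction}

Universal induction predicts a binary sequence using a prior that
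dominates every enumerable semimeasure
\cite{Solomonoff:64,Zvonkin:70}. An enumerable prior of this kind
cannot be a probability measure. At some strings, the
probabilities it predicts for the next bit add up to less than
one. The missing mass, or \emph{gap}, is its belief that the
sequence ends there. In reinforcement learning this has been
interpreted as an agent's belief in its own death
\cite{Martin:16}.

Wood, Sunehag and Hutter \cite{Wood:11} used the gap to compare
three notions of universal prior. They proved that Solomonoff
priors and universal mixtures form one class, and that every
member $M$ of it has a gap of at least $c\,2^{-K(\ell(x))}M(x)$ at
every string $x$. They then gave a universally dominant
semimeasure with no gap at the empty string, which therefore lies
outside this class. Further descriptions of the smaller class have
been found by Sterkenburg \cite{Sterkenburg:17} and Young
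\cite{Young:26}. The distinction between the classes also arises
in work on convergence along Martin-L\"of random sequences
\cite{Hutter:07,Lattimore:15}.

We ask how far the example of \cite{Wood:11} can be taken. On data
drawn from a computable measure $\mu$, Solomonoff's convergence
theorem \cite{Solomonoff:78} implies that the predicted
probability of stopping tends to zero almost surely (see
\cite[Theorem 9]{Martin:16}). Can it \emph{become} zero, and stay
there? A prior with this property would, after finitely many
observations, issue only proper probability distributions, with no
need for normalisation. To our knowledge the question has not been
considered before.

Say that a sequence has \emph{bounded surprise} if the conditional
$\mu$-probabilities of the bits that actually occur are bounded
away from zero. In Section~\ref{sec:positive} we construct one
universally dominant semimeasure which, for every computable
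$\mu$, has only finitely many gaps along almost every sequence of
bounded surprise. It can be taken within a factor arbitrarily
close to one of any given Solomonoff prior. The result covers all
computable sequences, coins and finite-order Markov chains.

In Section~\ref{sec:negative} we show that rare events are a real
obstacle. If the surprise under a computable $\mu$ is almost
surely unbounded, then every universally dominant semimeasure has
infinitely many gaps with positive $\mu$-probability. For
computable measures that have independent bits or are stationary
and ergodic, one of the two results always applies.
Figure~\ref{fig:summary} illustrates the dichotomy.

\begin{figure}[ht]
\centering\small
\begin{tabular}{l|c|c}
Surprise, almost surely & bounded & unbounded\\ \hline
Example: independent bits, $\Pr(\omega_n=1)=$
 & $\frac12$ or $\frac1{(n+1)^2}$ & $\frac1{n+1}$\\[1ex]
Some Solomonoff prior & no \cite{Wood:11} & no \cite{Wood:11}\\
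Some universally dominant prior
 & yes (Theorem~\ref{thm:positive}) & no (Theorem~\ref{thm:negative})
\end{tabular}
\caption{Is the gap almost surely eventually zero in a given
computable environment?}\label{fig:summary}
\end{figure}

In Section~\ref{sec:total} we show that closing gaps in one place
cannot make them small overall. The total gap beyond length $n$
has the same order for all universally dominant semimeasures. As a
consequence, each leaves a 2-random amount of mass on infinite
sequences. Barmpalias, Cenzer and Porter
\cite[Theorem 1.5]{Barmpalias:17} proved this last statement for
Solomonoff priors.

\section{Definitions}\label{sec:definitions}

We follow the notation of \cite{Wood:11}: $\B^*$ and $\B^\infty$
are the finite and infinite binary strings, $\epsilon$ is the
empty string, $\ell(x)$ is length, and $\sqsubseteq$, $\sqsubset$
are the prefix and proper prefix relations. The first $n$ bits of
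$\omega$ are written $\omega_{1:n}$. Prefix complexity is denoted
by $K$, and prefix complexity relative to the halting problem
$\emptyset'$ by $K'$. A real function is \emph{enumerable} if it
is the limit of a computable nondecreasing sequence of rational
functions.

\begin{definition}[Semimeasure and gap]
The \emph{gap} of a function $\nu:\B^*\to[0,\infty)$ at $x$ is
\[
 g_\nu(x):=\nu(x)-\nu(x0)-\nu(x1).
\]
We call $\nu$ a \emph{semimeasure} if $\nu(\epsilon)\le1$ and
$g_\nu\ge0$, and a \emph{measure} if $\nu(\epsilon)=1$ and
$g_\nu=0$. A semimeasure is \emph{eventually gapless} on
$\omega\in\B^\infty$ if $g_\nu(\omega_{1:n})=0$ for all
sufficiently large $n$.
\end{definition}

We identify measures with probability measures on $\B^\infty$ and
write $\nu(b|x):=\nu(xb)/\nu(x)$. For a monotone Turing machine
$T$, let $\lambda_T(x)$ be the probability that its output on fair
coin flips begins with $x$. This is an enumerable semimeasure.

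\begin{definition}[Universal priors]
A semimeasure $\delta$ is \emph{universally dominant} if it is
enumerable and, for every enumerable semimeasure $\nu$, there is a
$c>0$ with $\delta\ge c\nu$. A \emph{Solomonoff prior} is a
semimeasure $\lambda_U$ with $U$ universal by adjunction: each
monotone machine is simulated by prefixing its input with a code
word from a computable prefix-free code.
\end{definition}

Solomonoff priors are universally dominant. On nonempty strings
they are mixtures of all the $\lambda_T$ with positive weights
\cite[Lemma 10]{Wood:11}.

\begin{definition}[Bounded surprise]
A sequence $\omega$ has \emph{bounded surprise} under a measure
$\mu$ if all its prefixes have positive measure and
\[
 \inf_{n\ge0}\mu(\omega_{n+1}|\omega_{1:n})>0.
\]
Otherwise it has \emph{unbounded surprise}. The bound may depend
on $\omega$.
\end{definition}

We need three facts from probability theory. For the first two see
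\cite[Chapter 4]{Durrett:19}. The third follows by covering a null
set with disjoint cylinders. In each, $\pi$ is a measure.
\begin{enumerate}
\item[(P1)] For any semimeasure $\nu$, the nonnegative
supermartingale $\nu(\omega_{1:n})/\pi(\omega_{1:n})$ converges
$\pi$-almost surely to a finite limit $L$. If $\nu$ is a measure,
then $\int_N L\,d\pi\le\nu(N)$ for every Borel set $N$.
\item[(P2)] (L\'evy's Borel--Cantelli lemma.) Let each event $E_n$
be determined by $\omega_{1:n+1}$. Then, $\pi$-almost surely,
infinitely many $E_n$ occur if and only if
$\sum_n\pi(E_n|\omega_{1:n})=\infty$.
\item[(P3)] Let $\mu$ be a measure and $E$ a Borel set. If
$\mu(x)\le C\pi(x)$ for all prefixes $x$ of members of $E$, then
every $\pi$-null set meets $E$ in a $\mu$-null set.
\end{enumerate}

The next construction is a standard way of turning a function into
a semimeasure (see \cite[Chapter 5]{Shen:17}). Call $f$
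\emph{subadditive at $x$} if $f(x)\le f(x0)+f(x1)$.

\begin{lemma}\label{lem:envelope}
Let $f:\B^*\to[0,\infty)$ be enumerable, and let $f\le C\rho$ for
a semimeasure $\rho$ and a rational $C>0$. Then there is an
enumerable semimeasure $\delta$ with $f/C\le\delta\le\rho$ whose
gap is zero wherever $f$ is subadditive.
\end{lemma}
\begin{proof}
Let $f^*(x)$ be the supremum of $\sum_{y\in A}f(y)$ over finite
prefix-free sets $A\subseteq\{y:x\sqsubseteq y\}$. Then $f^*$ is
enumerable, $f\le f^*\le C\rho$, and
\[
 f^*(x)=\max\{f(x),\,f^*(x0)+f^*(x1)\}.
\]
If $f$ is subadditive at $x$, the second term attains the maximum.
Take $\delta:=f^*/C$.
\end{proof}

Applying the operation $f\mapsto f^*$ to finitely supported
approximations shows that every enumerable semimeasure $\delta$
has a computable approximation $\delta_t\nearrow\delta$ by
rational semimeasures. We always use such an approximation.

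Finally, a construction may assume that it knows the constant with
which its result will be dominated. This familiar device is often
justified by the recursion theorem, but a direct argument is
shorter.

\begin{lemma}\label{lem:constant}
Let $\delta$ be universally dominant, and let $\nu_c$ be a
semimeasure that is enumerable uniformly in a rational
$c\in(0,1]$. Then $\delta\ge2c\,\nu_c$ for some $c$.
\end{lemma}
\begin{proof}
For some $a>0$ we have
$\delta\ge a\sum_{m\ge1}2^{-m}\nu_{4^{-m}}$. Take $c=4^{-m}$ with
$2^{m}\ge2/a$.
\end{proof}

\section{One universal prior closes its gaps under bounded surprise}\label{sec:positive}

Fix a universally dominant semimeasure $M$. Along typical data,
$M$ is asymptotic to a multiple of the true measure. We will round
$M$ up to a slightly larger multiple of that measure, which has no
gaps. This must be done for all computable measures at once, so we
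round by smaller amounts for measures that come later in an
enumeration. Only finitely many roundings then matter on a typical
sequence.

We begin by reducing to a convenient family of measures.

\begin{definition}[Tame measure]
A measure $\pi$ is \emph{tame} if, for some integer $k\ge2$, its
conditional probabilities are given by a total computable rational
function $x\mapsto\pi(1|x)$ with values in
$\{0,1\}\cup[\frac1k,1-\frac1k]$.
\end{definition}

\begin{lemma}\label{lem:tame}
Let $N$ be a Borel set that is null for every tame measure, and
let $\mu$ be a computable measure. Then the members of $N$ with
bounded surprise under $\mu$ form a $\mu$-null set.
\end{lemma}
\begin{proof}
For $k\ge2$ let $E_k$ be the set of $\omega$ with
$\mu(\omega_{n+1}|\omega_{1:n})\ge1/k$ for all $n$. It suffices to
show $\mu(N\cap E_k)=0$.

We define a tame $\pi$ recursively, maintaining that $\pi(x)>0$
implies $\mu(x)>0$. If $\pi(x)=0$, put $\pi(1|x):=0$. Otherwise
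compute rationals $q_0,q_1$ with sum $1$ and
$|q_b-\mu(b|x)|\le2^{-\ell(x)}/(8k)$. If one of them is below
$1/(2k)$, give that bit conditional probability $0$ and the other
bit conditional probability $1$. If neither is, put
$\pi(b|x):=q_b$. In both cases $\pi(b|x)>0$ implies
$q_b\ge1/(2k)$, and hence $\mu(b|x)>0$.

Now let $xb$ be a prefix of a member of $E_k$. Then
$q_b\ge1/(2k)$, so $\pi(b|x)$ is $q_b$ or $1$. Therefore
\[
 \pi(b|x)\ge(1-2^{-\ell(x)}/8)\,\mu(b|x).
\]
Multiplying these bounds gives $\mu\le2\pi$ on all prefixes of
members of $E_k$. Apply (P3).
\end{proof}

Tame measures cannot be listed effectively, so we also list
partial ones, much as Hutter and Muchnik do with quasimeasures
\cite{Hutter:07}. Let $e$ encode a program and an integer $k\ge2$.
Define $\pi_e(x)$ as the product of the program's conditional
probabilities along $x$, provided it returns permissible values on
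\emph{all} strings shorter than $x$. Each $\pi_e$ is either a tame
measure or is defined on only finitely many strings. Every tame
measure occurs in the list.

\begin{definition}[Layers]\label{def:layers}
Fix an integer $j_0\ge2$. A \emph{layer} is a triple $i=(j,e,a)$
with integers $j\ge j_0$ and $e\le j$, where $a\in(0,j]$ is a
multiple of $j^{-2}$. Its \emph{domain} $S_i$ consists of the
strings $x$ for which $\pi_e(x)$ is defined and positive and there
is an $r\sqsubseteq x$ with
\[
 M(r)>(1+\tfrac1j)\,a\,\pi_e(r),\qquad
 M(z)>a\,\pi_e(z)\quad\text{for all }r\sqsubseteq z\sqsubseteq x.
\]
Its \emph{height} is $h_i(x):=(1+\frac2j)\,a\,\pi_e(x)$. Put
\[
 f(x):=\sup\bigl(\{M(x)\}\cup\{h_i(x):x\in S_i\}\bigr).
\]
\end{definition}

The domains are uniformly computably enumerable, so $f$ is
enumerable. Moreover
\begin{equation}\label{eq:height}
 h_i(x)<(1+\tfrac2j)M(x)\qquad\text{for }x\in S_i,
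\end{equation}
and hence $M\le f\le(1+2/j_0)M$.

Call $x\in S_i$ \emph{exposed} for $i$ if it has a child
$xb\notin S_i$ with $\pi_e(xb)>0$. This child need not lie on the
observed sequence. Tameness is what allows us to control it.

\begin{lemma}\label{lem:exposed}
Let $i=(j,e,a)$ be a layer with $\pi_e$ total. Then $\pi_e$-almost
every sequence has only finitely many prefixes exposed for $i$.
\end{lemma}
\begin{proof}
Put $R_n:=M(\omega_{1:n})/\pi_e(\omega_{1:n})$. Say that $\omega$
\emph{exits} at time $n$ if $\omega_{1:n}\in S_i$ and
$\omega_{1:n+1}\notin S_i$. At an exit we have $R_{n+1}\le a$,
since otherwise the same $r$ would witness
$\omega_{1:n+1}\in S_i$. To return to $S_i$ afterwards, the ratio
must exceed $(1+1/j)a$. By (P1) it converges almost surely, so
there are almost surely finitely many exits.

At an exposed prefix the conditional probability of an exit is
positive, and so at least $1/k$, where $k$ witnesses that $\pi_e$
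is tame. The claim follows from (P2).
\end{proof}

\begin{lemma}\label{lem:subadditive}
Let $\mu$ be a computable measure. For $\mu$-almost every $\omega$
of bounded surprise, $f$ is subadditive at all but finitely many
prefixes of $\omega$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tame} it suffices to prove the conclusion for
$\pi$-almost every $\omega$, where $\pi=\pi_e$ is tame.

First we show that almost surely every layer $i'=(j',e',a')$ has
one of the following properties along $\omega$:
\begin{enumerate}
\item[(a)] only finitely many prefixes belong to $S_{i'}$;
\item[(b)] $h_{i'}(\omega_{1:n})/M(\omega_{1:n})\to0$;
\item[(c)] $\pi_{e'}$ is total and only finitely many prefixes are
exposed for $i'$.
\end{enumerate}
If $\pi_{e'}$ is partial, (a) holds. Otherwise the set $N$ on
which (c) fails is $\pi_{e'}$-null by Lemma~\ref{lem:exposed}. By
(P1), $\pi_{e'}(\omega_{1:n})/\pi(\omega_{1:n})\to0$ for
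$\pi$-almost every $\omega\in N$. Since $M$ dominates $\pi$, this
gives (b). There are only countably many layers, so the assertion
follows.

By (P1) and dominance, $M(\omega_{1:n})/\pi(\omega_{1:n})$ almost
surely converges to some $R\in(0,\infty)$. Fix an $\omega$ with
this property and the preceding one. For large $j$, let $a$ be the
largest multiple of $j^{-2}$ with $(1+1/j)a<R$. If $j$ is large
enough, $i=(j,e,a)$ is a layer and
\[
 (1+\tfrac2j)\,a\;\ge\;R+\frac{R}{j+1}-\frac3{j^2}\;>\;R.
\]
Every sufficiently long prefix $x$ of $\omega$ lies in $S_i$, with
witness $r=x$. Hence there is a $\gamma>0$ such that
$f(x)\ge(1+\gamma)M(x)$ for all sufficiently long prefixes.

By (\ref{eq:height}), layers with $j'\ge4/\gamma$ contribute at
most $(1+\gamma/2)M(x)$. So for long prefixes $x$ the supremum
defining $f(x)$ is attained by one of the finitely many layers
$i'$ with $j'<4/\gamma$. Once $x$ is long enough, none of these
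with property (a) or (b) attains it, and $x$ is exposed for none
of those with property (c). For a layer $i'$ attaining the
supremum we therefore have
\[
 f(x)=h_{i'}(x)=\sum_{b:\,\pi_{e'}(xb)>0}h_{i'}(xb)\le f(x0)+f(x1).
 \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:positive}
For every universally dominant $M$ and every $\eta>0$ there is a
universally dominant semimeasure $\delta$, with
$M/(1+\eta)\le\delta\le M$, that has the following property. For
every computable measure $\mu$, it is eventually gapless on
$\mu$-almost every sequence of bounded surprise under $\mu$.
\end{theorem}
\begin{proof}
Choose $j_0\ge2$ with $2/j_0\le\eta$. Apply
Lemma~\ref{lem:envelope} to $f$ with $\rho=M$ and $C=1+2/j_0$, and
use Lemma~\ref{lem:subadditive}.
\end{proof}

In particular, $\delta$ is eventually gapless on every computable
sequence, and almost surely for every computable finite-order
Markov chain. The theorem also applies to the uniform mixture of
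all Bernoulli measures, whose predictions almost surely converge
to a point of $(0,1)$. So $\delta$ is almost surely eventually
gapless for Lebesgue-almost every bias of a coin.

\section{No universal prior closes its gaps under unbounded surprise}\label{sec:negative}

We now suppose that arbitrarily improbable bits keep occurring,
and build a semimeasure $\nu$ that tests a given $\delta$. At
selected strings, $\nu$ withholds the mass due to the rare next
bit. If $\delta$ funds that bit anyway, $\nu$ sends the mass to the
other bit, and $\delta$ has wasted what it spent. If $\delta$ does
not fund it, and has almost no gap on the final part of the path
from which to draw, $\nu$ sends the mass to the rare bit. Then
$\delta$ must bring in new mass. Each outcome has a finite budget,
so $\delta$ must keep gaps open. The idea of repeatedly forcing a
bounded enumerable quantity to increase is familiar from the work
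of Ku\v{c}era and Slaman \cite{Kucera:01}.

Let $\delta$ be universally dominant. For now let $\mu$ be a
measure whose conditional probabilities are given by a total
computable rational function. Put $\theta(x):=\min_b\mu(b|x)$. Let
$x^-$ be the child of $x$ with conditional probability
$\theta(x)$, and $x^+$ the other child, breaking ties arbitrarily.

\paragraph{The construction.}
Fix a rational $c\in(0,1]$. Some strings $x$ will be declared
\emph{probes}, each with a \emph{type}
$j\in\{0,\dots,\ell(x)\}$. A probe is \emph{open} until it is
\emph{settled}, which happens at most once and makes it either
\emph{diverted} or \emph{released}. The edges leaving $x$ carry
the following weights.
\[
\begin{array}{l|cc}
 \text{status of }x & \text{edge to }x^+ & \text{edge to }x^-\\ \hline
 \text{not a probe, or released} & 1-\theta(x) & \theta(x)\\
 \text{open} & 1-\theta(x) & 0\\
 \text{diverted} & 1 & 0
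\end{array}
\]
Strings of length $t$ receive their first status at stage $t$. For
$\ell(y)\le t+1$, let $\nu_t(y)$ be the product of the weights
along $y$ at the end of stage $t$. For longer $y$, let
$\nu_t(y):=0$. Stage $t=0,1,2,\dots$ has two steps.

\begin{enumerate}
\item Consider each open probe $x$ with $\ell(x)<t$. Let $j$ be
its type and $u:=\theta(x)\nu_{t-1}(x)$ its \emph{stake}. Leave it
open unless $u>0$ and
\begin{equation}\label{eq:caught}
 \delta_t(z)\ge c\,\nu_{t-1}(z)\qquad\text{for all }z\sqsubseteq x.
\end{equation}
If both conditions hold, divert $x$ when
$\delta_t(x^-)\ge cu/4$, and release $x$ when
\begin{equation}\label{eq:release}
 \delta_t(x^-)<cu/4\qquad\text{and}\qquad
 \sum_{z\sqsubseteq x,\ \ell(z)\ge j}g_{\delta_t}(z)\le cu/4.
\end{equation}
In the remaining case leave it open.
\item For each $x$ of length $t$ with $\theta(x)>0$, look for the
least $j\le t$ such that
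\[
 \theta(x)+\sum\{\theta(z):z\sqsubset x
 \text{ is an open probe of type }j\}\le2^{-j-2}.
\]
If there is one, declare $x$ an open probe of type $j$. All other
strings of length $t$ are not probes.
\end{enumerate}

Weights never decrease, and the two weights leaving a string add
up to at most one. So $\nu:=\lim_t\nu_t$ is a semimeasure,
enumerable uniformly in $c$. By Lemma~\ref{lem:constant} we may
fix $c$ so that
\begin{equation}\label{eq:dom}
 \delta\ge2c\,\nu.
\end{equation}

By step 2, along any sequence and at any stage, the values of
$\theta$ at open probes of type $j$ sum to at most $2^{-j-2}$.
Thus, for every $\omega$ and at every stage,
\begin{equation}\label{eq:open}
 \sum_{\text{open }z\sqsubset\omega}\theta(z)\le\tfrac12,
 \qquad
 \prod_{\text{open }z\sqsubset\omega}(1-\theta(z))\ge\tfrac12.
\end{equation}
The same bounds hold for the probes that are never settled. A
positive weight can change only from $1-\theta(z)$ to $1$, at an
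open probe $z$. Hence if $x$ is settled with stake $u_x$, then
\begin{equation}\label{eq:stake}
 \theta(x)\nu(x)\le2u_x.
\end{equation}

\begin{lemma}\label{lem:diverted}
The sum of $\theta(x)\nu(x)$ over all diverted probes is at most
$8/c$.
\end{lemma}
\begin{proof}
A diverted probe has $\nu(x)>0$ and $\nu(x^-)=0$, so the strings
$x^-$ form a prefix-free set. Their $\delta$-values therefore sum
to at most $1$. By (\ref{eq:stake}), each satisfies
$\delta(x^-)\ge cu_x/4\ge c\,\theta(x)\nu(x)/8$.
\end{proof}

\begin{lemma}\label{lem:released}
For each $j$, the sum of $\theta(x)\nu(x)$ over all released
probes of type $j$ is at most $4/c$.
\end{lemma}
\begin{proof}
We track the mass of $\delta$ as in Levin's representation of
semimeasures by machines \cite{Zvonkin:70}. Choose sets
$A_t(z)\subseteq[0,1]$ of Lebesgue measure $\delta_t(z)$,
increasing in $t$, such that $A_t(z0)$ and $A_t(z1)$ are disjoint
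subsets of $A_t(z)$. They exist by induction on $t$ and $\ell(z)$:
as $\delta_t$ is a semimeasure, $A_t(z)$ has room for the
increments of both children.

Let $x$ be a probe of type $j$ released at stage $t(x)$, and put
$r:=x_{1:j}$. We have $\nu_{t(x)}(x^-)\ge u_x$. By (\ref{eq:dom})
there is a least stage $s(x)>t(x)$ with
$\delta_{s(x)}(x^-)\ge cu_x$. Define
\[
 F_x:=A_{s(x)}(x^-)\setminus A_{t(x)}(r).
\]

Consider a point of $A_{s(x)}(x^-)\cap A_{t(x)}(r)$. It never
belongs to the set of a string incomparable with $x^-$. So at
stage $t=t(x)$ it lies either in $A_t(x^-)$ or in
$A_t(z)\setminus(A_t(z0)\cup A_t(z1))$ for some
$r\sqsubseteq z\sqsubseteq x$. By (\ref{eq:release}), such points
have measure at most $cu_x/2$. Thus $F_x$ has measure at least
$cu_x/2\ge c\,\theta(x)\nu(x)/4$.

It remains to show that $F_x$ and $F_y$ are disjoint for distinct
released probes $x,y$ of type $j$. This is immediate if $x^-$ and
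$y^-$ are incomparable. Otherwise we may assume
$x^-\sqsubseteq y$, so that $y_{1:j}=r$. Since $y$ had a positive
stake when it was settled, $t(x)\le t(y)-1$. Condition
(\ref{eq:caught}) for $y$ gives
\[
 \delta_{t(y)}(x^-)\ge c\,\nu_{t(y)-1}(x^-)\ge cu_x,
\]
so $s(x)\le t(y)$. Hence $F_x\subseteq A_{t(y)}(r)$, which is
disjoint from $F_y$.
\end{proof}

\begin{theorem}\label{thm:negative}
Let $\mu$ be a computable measure under which almost every
sequence has unbounded surprise. Then every universally dominant
semimeasure $\delta$ satisfies
\[
 \mu\{\omega:g_\delta(\omega_{1:n})>0
 \text{ for infinitely many }n\}>0.
\]
\end{theorem}
\begin{proof}
Suppose that $\delta$ is eventually gapless $\mu$-almost surely.

\emph{Reduction to rational probabilities.} Define a measure
$\mu'$ recursively. When $\mu'(x)>0$, compute rationals
$0\le q_b\le\mu(b|x)$ with $q_0+q_1\ge1-2^{-\ell(x)-2}$, and put
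$\mu'(b|x):=q_b/(q_0+q_1)$. When $\mu'(x)=0$, put $\mu'(1|x):=0$.
Then $\mu'\le2\mu$, so the required conditional probabilities of
$\mu$ exist. Also $\mu'(b|x)\le2\mu(b|x)$ whenever $\mu'(x)>0$.
Both almost sure hypotheses therefore pass to $\mu'$. We may thus
assume that $\mu$ has computable rational conditional
probabilities, and carry out the construction above.

By unbounded surprise and (P2), $\mu$-almost every $\omega$
satisfies
\begin{equation}\label{eq:diverge}
 \sum\{\theta(x):x\sqsubset\omega,\ \theta(x)\le a\}=\infty
 \qquad\text{for every }a>0.
\end{equation}

\emph{Choice of a sequence.} Let $P$ be the measure that moves to
$x^+$ with probability one at each diverted probe $x$, and uses
the conditional probabilities of $\mu$ everywhere else. If
$\nu(x)>0$, then $\nu(x)/P(x)$ is the product of $1-\theta(z)$
over the probes $z\sqsubset x$ that are never settled. By
(\ref{eq:open}), $P(x)\le2\nu(x)$ for all such $x$, and in
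particular for all settled probes. By Lemmas~\ref{lem:diverted}
and~\ref{lem:released}, the following sums have finite
$P$-expectation. So $P$-almost surely
\begin{equation}\label{eq:converge}
 \sum_{\text{diverted }x\sqsubset\omega}\theta(x)<\infty,
 \qquad
 \sum_{\substack{\text{released }x\sqsubset\omega\\
 \text{of type }j}}\theta(x)<\infty\quad\text{for every }j.
\end{equation}

The ratio $P(\omega_{1:n})/\mu(\omega_{1:n})$ is $P$-almost surely
a product of factors $(1-\theta(x))^{-1}$ over diverted prefixes,
each with $\theta(x)\le1/4$. By (\ref{eq:converge}) it is
$P$-almost surely bounded in $n$. Applying (P3) to each integer
bound, we see that every $\mu$-null set is $P$-null.

By (\ref{eq:open}), the $P$-probability of ever moving to $z^-$ at
a probe $z$ that is never settled is at most $1/2$. Outside this
event, $P$-almost surely all prefixes have positive $\nu$-value.
We can therefore fix an $\omega$ such that $\nu$ is positive on
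all its prefixes, (\ref{eq:diverge}) and (\ref{eq:converge}) hold,
and for some $J$ we have $g_\delta(\omega_{1:n})=0$ for all
$n\ge J$.

\emph{The contradiction.} Every probe $x\sqsubset\omega$ of type
$J$ is eventually settled. Indeed, suppose it stayed open. Its
stake would be nondecreasing and eventually positive. Condition
(\ref{eq:caught}) would hold at all late stages by (\ref{eq:dom}).
The sum of gaps in (\ref{eq:release}) would tend to zero. So
step~1 would settle it.

By (\ref{eq:converge}), the values of $\theta$ at the probes of
type $J$ on $\omega$ now have a finite sum. Each of these probes
is open for only finitely many stages, so the part of the sum that
is open at stage $t$ tends to zero. By step~2, every sufficiently
long prefix $x$ with $0<\theta(x)\le2^{-J-3}$ becomes a probe of
type at most $J$. By (\ref{eq:diverge}), the sum of $\theta$ over
probes on $\omega$ of types $0,\dots,J$ is infinite. But the
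settled ones have a finite sum by (\ref{eq:converge}), and the
others contribute at most $1/2$ by (\ref{eq:open}).
\end{proof}

The two theorems give an exact criterion whenever bounded surprise
obeys a zero-one law.

\begin{corollary}\label{cor:dichotomy}
Let $\mu$ be a computable measure that has independent bits or is
stationary and ergodic. Some universally dominant semimeasure is
eventually gapless $\mu$-almost surely if and only if $\mu$-almost
every sequence has bounded surprise. For independent bits, with
$\theta_n:=\min_b\mu(\omega_n=b)$, this holds if and only if
\[
 \sum_{n:\,\theta_n\le a}\theta_n<\infty\qquad\text{for some }a>0.
\]
\end{corollary}
\begin{proof}
For independent bits, the Borel--Cantelli lemmas show that bounded
surprise has probability one if the displayed condition holds, and
probability zero otherwise.

For stationary $\mu$, the ratio
$L_n:=\mu(\omega_{1:n})/\mu(\omega_{2:n})$ is the conditional
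probability of the observed first bit given bits $2$ to $n$. By
martingale convergence it almost surely has a positive limit.
Therefore
\[
 \frac{\mu(\omega_{n+1}|\omega_{1:n})}{\mu(\omega_{n+1}|\omega_{2:n})}
 =\frac{L_{n+1}}{L_n}\to1.
\]
So bounded surprise is shift-invariant up to a null set, and has
probability zero or one if $\mu$ is ergodic. In both cases apply
Theorems~\ref{thm:positive} and~\ref{thm:negative}.
\end{proof}

Theorem~\ref{thm:negative} assumes an event of probability one and
obtains an event of positive probability. The next result shows
that the conclusion admits no uniform lower bound, and that
positive probability would not suffice in the hypothesis.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For every computable measure $\mu$ and every $\eta>0$,
some universally dominant semimeasure has zero gap at every prefix
with $\mu$-probability at least $1-\eta$.
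\item[(b)] There is a computable measure under which the surprise
is unbounded with probability at least $1/2$, and yet some
universally dominant semimeasure is almost surely eventually
gapless.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M$ be universally dominant. For any measure $\pi$, the
minimal strings with $M(x)>k\pi(x)$ form a prefix-free set, so
they have total $\pi$-measure at most $1/k$.

(a) Take an integer $k\ge1/\eta$. The function $\max\{M,k\mu\}$ is
subadditive wherever $M\le k\mu$. Apply Lemma~\ref{lem:envelope}
with $C=k+1$ and $\rho=(M+k\mu)/(k+1)$.

(b) Let $\pi$ have independent bits with
$\pi(\omega_n=1)=1/(n+1)$. Let $\mu$ follow $\pi$ until it reaches
a string $x$ with $M_{\ell(x)}(z)>2\pi(z)$ for some
$z\sqsubseteq x$, and toss a fair coin from then on. Then $\mu$ is
computable. On the set of sequences that never switch, $\mu$
agrees with $\pi$. This set has probability at least $1/2$, and
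almost all its members have unbounded surprise.

Take $f\le2M$ from Definition~\ref{def:layers} and put
$f':=\max\{f,4\mu\}$. Along a sequence that never switches we have
$M\le2\mu$, so $f'=4\mu$ and $f'$ is subadditive at every prefix.
Sequences that switch have bounded surprise. By
Lemma~\ref{lem:subadditive}, $f$ is eventually subadditive along
almost all of them, and hence so is $f'$. Apply
Lemma~\ref{lem:envelope} to $f'\le2M+4\mu$.
\end{proof}

\section{Gaps can be moved but not removed}\label{sec:total}

Theorem~\ref{thm:positive} shows that the pointwise lower bound of
\cite{Wood:11} fails badly for universally dominant semimeasures.
Here we prove that a cumulative bound survives. Put
\[
 G_\delta(n):=\sum_{\ell(x)\ge n}g_\delta(x),\qquad
 Z_\delta:=\lim_{n\to\infty}\sum_{\ell(x)=n}\delta(x),\qquad
 \tau(n):=\sum_{k\ge n}2^{-K'(k)}.
\]
Thus $Z_\delta$ is the mass that $\delta$ leaves on infinite
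sequences (see \cite{Bienvenu:17}), and
$\sum_{\ell(x)=n}\delta(x)=Z_\delta+G_\delta(n)$. We use the
coding theorem: an enumerable nonnegative sequence with finite sum
is $O(2^{-K(k)})$. We also use its relativisation to $\emptyset'$
\cite{Shen:17}.

Let $V$ be the oracle prefix machine defining $K'$, slowed down so
that producing the output $k$ takes more than $k$ steps. For
$\alpha\in\B^\infty$, run $V$ on $\alpha$ for $s$ steps with the
stage-$s$ approximation to $\emptyset'$. If it halts having read
$p$ and produced $k$, call $(p,k)$ the \emph{guess} at stage $s$.
Stage $s$ is \emph{busy} for $\alpha$ unless stages $s-1$ and $s$
both have a guess and the two guesses agree. This can be decided
from $\alpha_{1:s}$.

If $V^{\emptyset'}$ halts on $\alpha$ with output $k$, then stages
$0,\dots,k$ are busy and only finitely many stages are busy. If
$s$ is the last busy stage for $\alpha$, then all later guesses
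use the same $p\sqsubseteq\alpha_{1:s}$. In that case every
extension of $\alpha_{1:s}$ has the same busy stages as $\alpha$.

\begin{theorem}\label{thm:total}
For every universally dominant semimeasure $\delta$ there is a
constant $C$ such that
\[
 \tau(n)/C\le G_\delta(n)\le C\tau(n)\qquad\text{for all }n.
\]
\end{theorem}
\begin{proof}
The sequence $k\mapsto\sum_{\ell(x)=k}g_\delta(x)$ is computable
from $\emptyset'$ and has sum at most one. The coding theorem
gives the upper bound.

For the lower bound we adapt the classical diagonal argument of
always choosing the less likely continuation. Given a rational
$c\in(0,1]$, define a monotone machine $T_c$. On input $\alpha$,
at stage $s$ and with current output $x$, it acts as follows.
\begin{itemize}
\item If $s$ is busy, it appends the block $1^{s+1}0\alpha_{1:s}$
and sets its threshold to $h:=c2^{-s}$.
\item If $s$ is not busy and $\sum_{\ell(y)=2}\delta_s(xy)>h$, it
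appends the block $0b$, where $b$ minimises $\delta_s(x0b)$.
\end{itemize}
By Lemma~\ref{lem:constant}, fix $c$ with
$\delta\ge2c\lambda_{T_c}$.

Let $Q$ be the set of strings $\alpha_{1:s}$ for which $s$ is the
last busy stage of $\alpha$. For $q\in Q$, the machine behaves
identically on all extensions of $q$, and its final threshold is
$h=c2^{-\ell(q)}$. Each later block $0b$ leaves behind three
strings $xy$ of total $\delta$-value at least $h/2$. All strings
left behind in this way are incomparable. So only finitely many
blocks are appended, and the output is a finite string $x_q$ with
\[
 \sum_{\ell(y)=2}\delta(x_qy)\le h,\qquad
 \delta(x_q)\ge2c2^{-\ell(q)}=2h.
\]
Subtracting,
\[
 g_\delta(x_q)+g_\delta(x_q0)+g_\delta(x_q1)\ge c2^{-\ell(q)}.
\]

The blocks are uniquely decodable, so $x_q$ determines $q$. Hence
each string appears in at most two of these inequalities. As
$\ell(x_q)\ge\ell(q)$, we obtain
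\[
 2G_\delta(n)\ge c\sum_{q\in Q,\ \ell(q)\ge n}2^{-\ell(q)}
 \ge c\,\tau(n).
\]
The last inequality holds because every input on which
$V^{\emptyset'}$ outputs some $k\ge n$ extends such a $q$.
\end{proof}

A real is \emph{2-random} if it is Martin-L\"of random relative to
$\emptyset'$. Equivalently, the first $l$ bits of its binary
expansion have $K'$-complexity at least $l-O(1)$. We pass from
slow convergence to randomness by a standard argument (see
\cite{Bienvenu:12}).

\begin{corollary}
For every universally dominant semimeasure $\delta$, the real
$Z_\delta$ is 2-random.
\end{corollary}
\begin{proof}
Let $z$ be the first $l$ bits of $Z_\delta$. Given $z$ and
$\emptyset'$, we can find an $n$ with
$\sum_{\ell(x)=n}\delta(x)<0.z+2^{1-l}$. Then
$2^{-K'(n)}\le\tau(n)\le CG_\delta(n)\le C2^{1-l}$. Therefore
$K'(z)\ge K'(n)-O(1)\ge l-O(1)$.
\end{proof}

Although the total gap is fixed in order, its location affects
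prediction. For a sequence $\omega$, define the unnormalised error
of $\nu$ by $e_\nu(n):=1-\nu(\omega_{n+1}|\omega_{1:n})$.

\begin{corollary}\label{cor:error}
Let $\delta$ be as in Theorem~\ref{thm:positive} and let $\omega$
be computable. Then $e_\delta(n)=O(2^{-K(n)})$, and for every
Solomonoff prior $M'$,
\[
 \lim_{n\to\infty}
 \frac{\sum_{k\ge n}e_\delta(k)}{\sum_{k\ge n}e_{M'}(k)}=0.
\]
\end{corollary}
\begin{proof}
Let $y_n$ be $\omega_{1:n+1}$ with its last bit flipped. For large
$n$ there is no gap at $\omega_{1:n}$, so
$e_\delta(n)=\delta(y_n)/\delta(\omega_{1:n})$. The denominators
are bounded away from zero by dominance. The numerators are
enumerable and sum to at most one. This proves the first claim.

Let $T$ print the next bit of $\omega$ at each busy stage. With
probability at least $\tau(n)$, its output is finite and longer
than $n$. Since $M'$ is a mixture, there is a $w>0$ with
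$g_{M'}\ge wg_{\lambda_T}$ on nonempty strings. Hence
\[
 \sum_{k\ge n}e_{M'}(k)\ge\sum_{k\ge n}g_{M'}(\omega_{1:k})
 \ge w\tau(n).
\]
Finally, put $\sigma(k):=\sum_{m\ge k}2^{-K(m)}$. The sequence
$2^{-K(k)}/\sqrt{\sigma(k)}$ is computable from $\emptyset'$. It
is summable, being at most
$2(\sqrt{\sigma(k)}-\sqrt{\sigma(k+1)})$. So it is
$O(2^{-K'(k)})$, which gives $\sigma(n)=o(\tau(n))$.
\end{proof}

\section{Conclusions}

A Solomonoff prior always assigns some probability to the data
stopping at the next step. A universally dominant prior can cease
to do so after finitely many observations, almost surely and
simultaneously in all computable environments whose surprise is
almost surely bounded. No universally dominant prior achieves this
in a computable environment whose surprise is almost surely
unbounded.

Wood, Sunehag and Hutter asked whether the additional structure of
Solomonoff priors benefits induction. Corollary~\ref{cor:error}
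identifies one respect in which it has a cost: on computable
sequences, the remaining unnormalised error of every Solomonoff
prior is of larger order than that of the prior constructed here.

Two questions remain open. When bounded surprise has probability
strictly between zero and one, we have no general criterion, and
Proposition~\ref{prop:sharp} shows that
Corollary~\ref{cor:dichotomy} does not extend to this case. Also,
Theorem~\ref{thm:positive} gives no bound on the number of gaps
encountered. It would be useful to know whether some prior admits
such a bound in terms of the complexity of the environment and its
surprise.

\end{document}
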